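\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lm}{\lambda_{\otimes}}
\newcommand{\lp}{\lambda_{+}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\square$\medskip}

\begin{document}

\title{Universality of the lower spectral radius in the max algebra and for nonnegative matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The max algebraic joint spectral radius of a finite set of matrices is a maximum of finitely many geometric means of entries. We show that the lower spectral radius is, in contrast, universal. Every Lipschitz function on a cube that is computable in nondeterministic linear space and subexponential time is, in logarithmic coordinates, the lower spectral radius of a pair of nonnegative matrices with monomial entries. The same pair works for the max algebra and for the conventional algebra. Conversely, every function arising in this way is Lipschitz and computable in nondeterministic linear space. We obtain two exact characterisations. The stabilisability regions of monomial families are precisely the effectively open sets. The $0$--$1$ sequences that occur, in some base $b\ge3$, as the digits of the logarithm of a lower spectral radius of rational matrices are precisely the context-sensitive ones. We also show that $\pi$, $e$ and all real algebraic numbers greater than $1$ are conventional lower spectral radii of pairs of $(0,1)$-matrices.
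\end{abstract}

\section{Introduction}

The joint spectral radius (JSR) and the lower spectral radius (LSR) of a set of matrices are the largest and the smallest growth rates of their products. The first governs the stability of a switched linear system. The second tells us whether some switching sequence stabilises it. The regularity of the JSR is now well understood: it is locally Lipschitz on irreducible sets \cite{Wirth} and H\"older continuous in general \cite{EW,CS}. For the max algebra, Guglielmi, Mason and Wirth \cite{GMW} constructed explicit Barabanov norms, proved Lipschitz and H\"older estimates, and showed that the JSR of a compact set of $n\times n$ matrices is attained by a product of length at most $n$. Their results rest on the fact that the max algebraic JSR is the maximal cycle mean of a single matrix.

No such description is available for the LSR. In the conventional algebra there are algorithms for cone-preserving families \cite{GP,GM}, but for general matrices the LSR is discontinuous \cite{BM} and cannot be approximated algorithmically \cite{TB}. In the max algebra, optimal products can be aperiodic \cite{BoMa}. Daviaud, Guillon and Merlet \cite{DGM}, who call the max-plus LSR the joint spectral radius, showed that it cannot be computed exactly. Using work of Colcombet and Daviaud \cite{CD}, they also showed that it can be approximated. They raised the question of whether its values for integer weights are always rational, or whether they instead have a description in terms of computability.

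In this paper we give such a description, both for the values of the LSR and for its dependence on the entries. Let the entries be monomials in parameters $2^{\theta_1},\dots,2^{\theta_m}$, and regard the logarithm of the LSR as a function of $\theta\in[0,1]^m$. We prove that this function is Lipschitz and can be computed to $k$ binary places in nondeterministic space $O(k)$. Such a computation takes $2^{O(k)}$ steps. Our main result, Theorem~\ref{thm:main}, is that \emph{every} Lipschitz function that can be computed in this space in $2^{o(k)}$ steps occurs, already for a pair of matrices. The two conditions differ only in the running time, and we do not close this gap. It disappears, however, for digit sequences and for stabilisability regions, which we characterise exactly in Theorems~\ref{thm:digits} and~\ref{thm:regions}. These results hold in the max algebra and also for the conventional LSR of nonnegative matrices. They are in the spirit of Hochman and Meyerovitch's description of the entropies of multidimensional shifts \cite{HM}.

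Two ideas come from the theory of weighted automata. The use of factorisation forests to shorten products is due to Colcombet and Daviaud \cite{CD}; we need a version with a polynomial error bound. Encoding counters by the lengths of blocks of letters is familiar from undecidability proofs \cite{ABK,DGM}. In those proofs it is enough to detect a false computation. To prescribe a growth rate exactly, the penalty for a false step must outweigh everything that is later gained from it, although the weights are bounded and the computation never ends. We achieve this by running the computation on a shrinking scale and paying out its result on a scale that shrinks faster.

The paper is organised as follows. Section~\ref{sec:bg} fixes notation and recalls the results that we use. Section~\ref{sec:elem} defines the LSR and reduces finite sets to pairs. In Section~\ref{sec:rate} we prove a polynomial rate of convergence and deduce the necessary conditions. Section~\ref{sec:sim} contains the main construction, and Section~\ref{sec:univ} derives the universality theorems from it. Section~\ref{sec:conc} gives concluding remarks.

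\section{Background}\label{sec:bg}

The max algebra is $\R_+$ with the operations $a\oplus b=\max\{a,b\}$ and $a\otimes b=ab$, extended to matrices in the usual way. For $A\in\R_+^{n\times n}$ we write $\|A\|$ for the largest entry of $A$. The usual vector norms are $|\cdot|_1$ and $|\cdot|_\infty$, and $|w|$ is the length of a word $w$. All logarithms are to base $2$.

A \emph{monomial family} is a finite indexed set $\Psi(\theta)\subset\R_+^{n\times n}$, $\theta\in[0,1]^m$, whose entries have the form $q\,2^{\omega(\theta)}$, where $q\ge0$ is rational and $\omega$ is an affine function with rational coefficients. We allow $m=0$, so every finite set of nonnegative rational matrices is a monomial family.

\medskip\noindent\emph{Computability}

A nondeterministic Turing machine \emph{computes} $f:[0,1]^m\to\R$ if the following holds. Given $k\ge1$ in unary and $\theta\in[0,1]^m\cap2^{-k}\Z^m$, it has an accepting computation, and every accepting computation returns an integer $a$ with $|a-2^kf(\theta)|\le1$. We call $f$ \emph{linear space computable} if there is such a machine all of whose computations use $O(k)$ cells. We call $f$ \emph{efficiently computable} if, in addition, this machine has an accepting computation of length $2^{o(k)}$, uniformly in $\theta$. For $m=0$ these are properties of a real number.

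Any algorithm that runs in polynomial time and stores $O(k)$ bits is efficient in this sense. Bisection and power series therefore show that real algebraic numbers, $\pi$ and $e$ are efficiently computable. They also show that $x>0$ is efficiently computable if and only if $\log x$ is.

A set $U\subseteq[0,1]^m$ is \emph{effectively open} if it is the intersection of the cube with the union of a recursively enumerable family of open $|\cdot|_1$-balls with rational centres and radii.

\begin{proposition}[\cite{Kur,Imm,Sze}]\label{prop:csl}
A language of nonempty words is context-sensitive if and only if it is accepted in nondeterministic linear space. Nondeterministic linear space is closed under complementation.
\end{proposition}

\noindent\emph{Factorisation forests}

Fix a morphism from the nonempty words over a finite alphabet to a finite semigroup $\mathcal S$. Letters have \emph{height} $0$. A word has height at most $h+1$ if it is a product of at most two words of height at most $h$, or a product of any number of words of height at most $h$ that are all mapped to the same idempotent.

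\begin{proposition}[Simon \cite{Sim}]\label{prop:simon}
Every nonempty word has height at most $9|\mathcal S|$.
\end{proposition}

\section{The lower spectral radius -- elementary properties}\label{sec:elem}

Let $\Psi=\{A_a\mid a\in\Sigma\}\subset\R_+^{n\times n}$ be finite. For a word $w$ over $\Sigma$, let $A_w^\otimes$ and $A_w$ be the corresponding max algebraic and conventional products. The two lower spectral radii are
\[
\check\mu(\Psi)=\lim_{\ell\to\infty}\min_{|w|=\ell}\|A_w^\otimes\|^{1/\ell},\qquad
\check\rho(\Psi)=\lim_{\ell\to\infty}\min_{|w|=\ell}\|A_w\|^{1/\ell}.
\]
Both vanish if some product is zero. Otherwise both are positive, and we call $\Psi$ \emph{nondegenerate}. In that case we put $\lm=\log\check\mu$ and $\lp=\log\check\rho$. Clearly $\lm\le\lp$.

We identify $\Psi$ with an \emph{automaton} on the states $1,\dots,n$. It has an edge from $i$ to $j$ with label $a$ and \emph{weight} $\log(A_a)_{ij}$ whenever this entry is positive. The weight of a path is the sum of the weights of its edges. Then $M(w)_{ij}:=\log(A_w^\otimes)_{ij}$ is the largest weight of a path from $i$ to $j$ labelled $w$, while $(A_w)_{ij}$ is the sum of $2^{\rm weight}$ over these paths. Put $F(w)=\max_{i,j}M(w)_{ij}$. As $F(w)$ and $\log(n\|A_w\|)$ are subadditive,
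\begin{equation}\label{eq:inf}
\lm=\inf_{|w|\ge1}\frac{F(w)}{|w|},\qquad \lp=\inf_{|w|\ge1}\frac{\log(n\|A_w\|)}{|w|}.
\end{equation}

Call a nondegenerate automaton \emph{thin} if for every $\eps>0$ there is a nonempty word $w$ that satisfies $F(w)\le(\lm+\eps)|w|$ and labels at most $2^{\eps|w|}$ paths. The powers of $w$ then have the same two properties. The next lemma is immediate from the description of the entries by paths.

\begin{lemma}\label{lem:elem}
Let $\Psi$ be nondegenerate.
\begin{enumerate}[(i)]
\item Changing each weight by at most $\delta$ changes $\lm$ and $\lp$ by at most $\delta$.
\item Replacing each weight $\omega$ by $p\omega+c$, where $p>0$, replaces $\lm$ by $p\lm+c$ and preserves thinness.
\item If $\Psi$ is thin, then $\lp=\lm$.
\end{enumerate}
\end{lemma}

We next show that two matrices are enough.

\begin{lemma}\label{lem:pair}
Consider an automaton whose weights are affine functions of $\theta\in[0,1]^m$ with rational coefficients, and which is thin for every $\theta$. There is a thin automaton on two letters, with the same function $\lm(\theta)$, whose weights are affine with integer coefficients. If $m=0$ and the original weights lie in $[c-1,c]$ for an integer $c$, the new weights can be taken in $\{c-1,c\}$.
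\end{lemma}
\begin{proof}
Let $c$ be an integer upper bound for the weights, so that $\lm\le c$. Number the letters $1,\dots,|\Sigma|$, and let $P\ge|\Sigma|+4$ be a common denominator of the coefficients. Encode the letter $a$ by the binary word $11\,0^a\,1\,0^{P-3-a}$. Each code word begins with $11$, contains no other $11$ and ends with $0$. Distinct occurrences of code words therefore never overlap.

A new state consists of an old state and a window holding the last $P-1$ symbols. A symbol that does not complete a code word updates the window and has weight $c$. A symbol that completes the code of $a$ updates the window and also follows an old edge labelled $a$. If that edge has weight $\omega$, the new edge has weight $c+P(\omega-c)$.

Let $w$ be a binary word, and let $u$ be the possibly empty word formed by the letters whose codes occur in $w$. Starting from a window of zeros, we find a path labelled $w$ of weight
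\[
c(|w|-P|u|)+PF(u)\ge\lm|w|.
\]
Conversely, suppose that $w$ is the encoding of $u$. A path labelled $w$ then consists of an initial window and a path labelled $u$, whose weight is multiplied by $P$. Hence $\lm$ is unchanged and thinness is preserved.

In the last case of the statement, $P(c-\omega)$ is an integer between $0$ and $P$. Instead of subtracting it at once, store it in the state and subtract one unit on each following symbol until it is used up. This is finished by the time the next code word is complete. The weight of a path changes by a bounded amount, and the number of paths by a bounded factor.
\end{proof}

\section{Rate of Convergence, Continuity and Computability}\label{sec:rate}

We first show that a word can be shortened by any factor in such a way that the entries of $M(w)$ are, up to a small error, at most their rescaled values.

The \emph{support} of $w$ is the relation $\{(i,j)\mid M(w)_{ij}>-\infty\}$. Taking supports is a morphism into the semigroup of relations on the states, and heights will refer to this morphism. For $t\in(0,1]$, a \emph{$t$-compression of $w$ with error $E$} is a nonempty word $w'$ with the same support as $w$ such that
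\[
M(w')_{ij}\le tM(w)_{ij}+E\quad\text{for all $(i,j)$ in the support.}
\]
A product of $t$-compressions is a $t$-compression of the product, and the errors add.

\begin{lemma}\label{lem:compress}
Consider an automaton with $n$ states and weights in $[-1,1]$. Suppose that it has an isolated state carrying a loop of weight $1$ for each letter. There are constants $C_h$, depending only on $n$ and $h$, such that for all $t,\eps\in(0,1]$ every word $w$ of height at most $h$ has a $t$-compression with error $\eps t|w|+C_h\eps^{-2h}$.
\end{lemma}
\begin{proof}
For $h=0$ take $w'=w$ and $C_0=1$. Assume the result for $h$, and put $E=C_h\eps^{-2h}$ and $p=\lceil3/\eps\rceil$. Then
\begin{equation}\label{eq:few}
\begin{gathered}
\text{a product $T$ of at most $p$ words of height at most $h$ has,}\\
\text{for each $s\in(0,1]$, an $s$-compression with error $\eps s|T|+pE$.}
\end{gathered}
\end{equation}
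This covers products of two words. It remains to treat a product $w$ of factors of height at most $h$ with a common idempotent support $\mathcal E$.

The relation $\mathcal E$ is transitive. Divide the states $i$ with $(i,i)\in\mathcal E$ into \emph{classes}, putting $i$ and $j$ together when $(i,j),(j,i)\in\mathcal E$. For a class $K$ and a word $u$ with support $\mathcal E$, let $F_K(u)=\max_{i,j\in K}M(u)_{ij}$. By transitivity, $F_K$ is subadditive on such words. The isolated state is a class, for which $F_K(u)=|u|$.

Cut $w$ after every $p$th factor, starting from one of $p$ possible offsets. This gives \emph{full pieces} of $p$ factors and at most two other pieces, which have fewer factors. For a full piece $T$, let $\partial T$ be the sum of the lengths of its first and last factors. Averaging over the offsets, we can arrange that
\begin{equation}\label{eq:bdry}
\sum_T\partial T\le 2|w|/p\le\eps|w|.
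\end{equation}
Write a full piece as $T=xuy$, where $x$ and $y$ are its first and last factors. Then $F_K(T)\le F_K(u)+\partial T$. Since $x$ and $y$ connect any two states of $K$,
\begin{equation}\label{eq:rankone}
M(T)_{ij}\ge F_K(u)-\partial T\ge F_K(T)-2\partial T\qquad(i,j\in K).
\end{equation}

Call a piece \emph{special} if it is not full or is longer than $\eps|w|$. Merge the remaining pieces, from left to right, into \emph{groups}. A group is closed when its length reaches $\eps|w|$, or when a special piece or the end of $w$ is met. Each group has length at most $2\eps|w|$, and there are at most $8/\eps$ special pieces and groups in total. We compress the special pieces by \eqref{eq:few} with $s=t$.

Now let $G$ be a group. There are at most $n$ classes. By Carath\'eodory's theorem for cones, there are at most $n$ pieces $T_a$ of $G$ and numbers $c_a>0$ with
\[
\sum_a c_aF_K(T_a)=\sum_{T\text{ in }G}F_K(T)\quad\text{for every class }K.
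\]
In particular $\sum_ac_a|T_a|=|G|$. Form $G'$ by concatenating, for each $a$, $\lfloor tc_a\rfloor$ copies of $T_a$ and the compression of $T_a$ given by \eqref{eq:few} with $s=tc_a-\lfloor tc_a\rfloor$, the latter being omitted if $s=0$. Then $G'$ has support $\mathcal E$, and
\begin{equation}\label{eq:group}
F_K(G')\le t\sum_{T\text{ in }G}F_K(T)+E_G,\qquad E_G:=\eps t|G|+npE.
\end{equation}
If $i$ and $j$ lie in a common class, \eqref{eq:rankone} and \eqref{eq:group} give
\[
M(G')_{ij}\le tM(G)_{ij}+E_G+2t\sum_{T\text{ in }G}\partial T.
\]
For any other $(i,j)\in\mathcal E$, we apply \eqref{eq:group} to the isolated state and use $M(G)_{ij}\ge-|G|$ to obtain
\[
M(G')_{ij}\le|G'|\le t|G|+E_G\le tM(G)_{ij}+E_G+4\eps t|w|.
\]

Let $w'$ be the result of all these replacements. Consider a path labelled $w'$, and its states at the ends of the replaced special pieces and groups. If two consecutive such states do not lie in a common class, transitivity shows that the first never recurs in this list. This therefore happens at most $n$ times. Adding the estimates and using \eqref{eq:bdry}, we see that $w'$ is a $t$-compression of $w$ with error
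\[
(3+4n)\eps t|w|+8npE/\eps.
\]
As $p\le4/\eps$, replacing $\eps$ by $\eps/(3+4n)$ completes the induction.
\end{proof}

\begin{theorem}\label{thm:rate}
For each $n$ there are $C>0$ and $\alpha\in(0,1)$ with the following property. If $\Psi\subset\R^{n\times n}_+$ is finite and nondegenerate, with weights in $[-R,R]$, then for all $\ell\ge1$
\[
\lm\le\frac1\ell\min_{|w|=\ell}F(w)\le\lm+CR\,\ell^{-\alpha}.
\]
\end{theorem}
\begin{proof}
The first inequality follows from \eqref{eq:inf}. For the second we may assume $R=1$, so that $|\lm|\le1$. Adjoin two isolated states with loops of weights $1$ and $-1$ for every letter. The symbols $F$ and $\lm$ continue to refer to the original states. By Proposition~\ref{prop:simon}, all words have height at most $H=9\cdot2^{(n+2)^2}$. Put
\[
\alpha=\frac1{2H+1},\qquad\eps=\ell^{-\alpha},\qquad E=\eps\ell+C_H\eps^{-2H}=(1+C_H)\ell^{1-\alpha}.
\]
We claim that some word of length $\ell$ has $F\le\lm\ell+5E$. This is trivial if $E\ge\ell$. Otherwise choose $w$ with $|w|\ge\ell$ and $F(w)\le(\lm+\eps)|w|$, and let $t=(\ell-E)/|w|$. Lemma~\ref{lem:compress} gives a $t$-compression $w'$ with error $E$. The two new states show that $\ell-2E\le|w'|\le\ell$, and the original states show that
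\[
F(w')\le(\lm+\eps)(\ell-E)+E\le\lm\ell+3E.
\]
Appending at most $2E$ letters proves the claim.
\end{proof}

We can now prove the necessary conditions.

\begin{theorem}\label{thm:nec}
For a nondegenerate monomial family, the functions $\lm(\theta)$ and $\lp(\theta)$ are Lipschitz and linear space computable.
\end{theorem}
\begin{proof}
The Lipschitz property follows from Lemma~\ref{lem:elem}(i). Let $R$ bound the absolute values of the weights on the cube. The set $\Psi^q$ of conventional products of length $q$ has weights of absolute value at most $q(R+\log n)$. The conventional product of $j$ matrices lies between their max algebraic product and $n^j$ times that product. In particular $\lm(\Psi^q)\le q\lp(\Psi)$. Applying Theorem~\ref{thm:rate} to $\Psi^q$ with $\ell=q$, and using \eqref{eq:inf}, we get
\[
q^2\lp-\log n\le\min_{|w|=q^2}\log\|A_w\|\le q^2\lp+q\log n+C(R+\log n)q^{2-\alpha}.
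\]
Thus, in either algebra, there is a constant integer $c$ such that for $\ell=2^{ck}$ the least value of $\ell^{-1}\log\|\cdot\|$ over products of length $\ell$ is within $2^{-k-2}$ of the required number.

A machine can guess a word of length $\ell$ letter by letter. It stores only the number of letters read and the logarithms of the entries of the current product, with a symbol for $-\infty$. It performs each update with an error of at most $2^{-k-2}$, which needs $O(k)$ bits. The exact updates are nonexpansive for $|\cdot|_\infty$ on the finite entries, so the errors at most add. The machine therefore assigns to each word a well defined dyadic \emph{score} of $O(k)$ bits, within $2^{-k-2}$ of $\ell^{-1}\log\|\cdot\|$.

It follows that the statement ``some word has score less than $s$'' can be verified in nondeterministic linear space. By Proposition~\ref{prop:csl}, so can its negation. The machine guesses a word, computes its score $s$, verifies that no word has a smaller score, and returns an integer nearest to $2^ks$.
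\end{proof}

\noindent\emph{Comment on changes of the zero pattern}

In a monomial family the zero entries are fixed. If they are allowed to become positive, the H\"older estimate of \cite{GMW} has no counterpart for the LSR.

\begin{example}\rm
Take states $(\sigma,a)\in\{\pm1\}^2$ and letters $a'\in\{\pm1\}$. The letter $a'$ leads from $(\sigma,a)$ to $(\sigma,a')$. Its weight is $\sigma a'$ if $a=a'$ and $\sigma a'+1$ otherwise. A word $w$ with $\kappa$ changes of letter has $F(w)\ge\kappa$, and two long blocks of equal length show that $\check\mu=1$. Now replace all zero entries by $2^{-R}$, $R>0$. A path that keeps $\sigma$ equal to the current letter shows that also $F(w)\ge|w|-(R+1)\kappa$. Hence $F(w)\ge|w|/(R+2)$. A perturbation of size $2^{-R}$ has raised $\check\mu$ to at least $2^{1/(R+2)}$.
\end{example}

\section{Piecewise Linear Costs and Counter Machines}\label{sec:sim}

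\subsection{From piecewise linear costs to matrices}

Let $I$ be a finite set. For each $i\in I$, let $\varphi_i$ be a maximum of finitely many linear forms on $\R^N\times\R^N$, and let $\sigma_i$ be a linear form on the same space. A \emph{cycle} is a sequence
\[
z_0,\ i_1,\ z_1,\ \dots,\ i_p,\ z_p=z_0\qquad(p\ge1,\ z_t\in\R^N_+,\ i_t\in I).
\]
Its \emph{size} is $\sum_{t=1}^p|z_t|_1$. Its \emph{cost} and its \emph{stake} are
\[
\Phi=\sum_{t=1}^p\varphi_{i_t}(z_{t-1},z_t),\qquad S=\sum_{t=1}^p\sigma_{i_t}(z_{t-1},z_t).
\]

\begin{lemma}\label{lem:kernel}
Let $D,L$ be positive integers and let $|\tau|\le D$. Suppose that
\begin{enumerate}[(a)]
\item every cycle satisfies $\Phi\ge\tau S$;
\item for every $\eps>0$ there is a cycle of size at most $L$ with $S=1$ and $\Phi\le\tau+\eps$.
\end{enumerate}
Then there is a thin automaton with $\lm=\tau$. Its graph depends only on $N$, $I$ and the numbers of forms defining the $\varphi_i$. Each weight is the sum of a number $c\in\{-D,D\}$ and at most two coefficients of the forms defining the functions $L(\varphi_i-c\sigma_i)$.
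\end{lemma}
\begin{proof}
For $c=\pm D$ write
\[
L(\varphi_i-c\sigma_i)(z,z')=\max_{l\in\Lambda_{i,c}}\big(\langle u_l,z\rangle+\langle v_l,z'\rangle\big),
\]
with disjoint finite index sets, and put $\Lambda_c=\bigcup_i\Lambda_{i,c}$. The automaton has two components, one for each $c$, with states $(l,l')\in\Lambda_c\times\Lambda_c$. Its letters are $a_0,a_1,\dots,a_N$ and the elements of $I$. At the state $(l,l')$:
\begin{itemize}
\item $a_0$ labels a loop of weight $c$;
\item $a_h$, $1\le h\le N$, labels a loop of weight $c+(v_l)_h+(u_{l'})_h$;
\item if $l'\in\Lambda_{i,c}$, then $i$ labels an edge of weight $c$ to each state $(l',l'')$, $l''\in\Lambda_c$.
\end{itemize}

Consider a word $w=w_0\,i_1\,w_1\cdots w_{p-1}\,i_p$, where the $w_t$ are possibly empty words in $a_0,\dots,a_N$. Let $z_t$ count the occurrences of $a_1,\dots,a_N$ in $w_t$, and put $z_p=z_0$. This defines a cycle. A closed path labelled $w$ amounts to a choice of $c$ and of $l_t\in\Lambda_{i_t,c}$ for $1\le t\le p$. The path reads $w_t$ at the state $(l_t,l_{t+1})$, where $l_0=l_p$, so its weight is
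\[
c|w|+\sum_{t=1}^p\big(\langle u_{l_t},z_{t-1}\rangle+\langle v_{l_t},z_t\rangle\big).
\]
The $l_t$ can be chosen independently. The largest weight of a closed path is therefore
\begin{equation}\label{eq:W}
W(w)=\max_{c=\pm D}\big(c|w|+L\Phi-cLS\big)=L\Phi+D\big||w|-LS\big|.
\end{equation}
By (a), $F(w)\ge W(w)\ge L\tau S+\tau(|w|-LS)=\tau|w|$. Any word takes the above form when a letter of $I$ is appended, and this increases $F$ by at most $D$. Hence the automaton is nondegenerate and $\lm\ge\tau$.

For the converse, fix a cycle as in (b). Multiply its vectors by a large integer $R$ and round down. Choose a corresponding word $w$, with enough letters $a_0$ that $|w|=LR+O(1)$. Its cycle has stake $R+O(1)$ and cost at most $R(\tau+\eps)+O(1)$. By \eqref{eq:W}, $W(w)\le(\tau+\eps)|w|+O(1)$.

A path labelled $w^j$ can be made closed by changing the first index of its initial state and the second index of its final state. This affects only the weight of the first block $w_0$. Thus $F(w^j)\le jW(w)+O(R)$, uniformly in $j$. Moreover, $w^j$ labels at most $2|\Lambda_D|^{jp+2}$ paths. Taking $R$ and $j$ large shows that $\lm=\tau$ and that the automaton is thin.
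\end{proof}

\subsection{Simulation of counter machines}

A \emph{counter machine} has a finite set $Q$ of states, an initial state $q_0$, and $J$ nonnegative integer counters, initially zero. It has finitely many \emph{instructions} $(q,Z,v,q')$, where $q,q'\in Q$, $Z\subseteq\{1,\dots,J\}$, and $v\in\{-1,0,1\}^J$ satisfies $v_j\ge0$ for $j\in Z$. Such an instruction applies when the state is $q$ and $Z$ is exactly the set of zero counters. It adds $v$ to the counters and moves to $q'$. Several instructions may apply at once, or none. A \emph{run} is a sequence of instructions that can be applied in turn from the initial configuration.

Some instructions also produce an \emph{output} $(e,d)\in\{0,1\}^m\times\Z$. Given a base $b\ge2$ and successive outputs $(e_1,d_1),(e_2,d_2),\dots$, we write
\[
\theta^{(k)}=\sum_{j=1}^ke_jb^{-j},\qquad \tau^{(k)}=\sum_{j=1}^kd_jb^{-j}\qquad(k\ge0).
\]

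Let $b\ge2$ and $B,D\ge1$ be integers, and let $\beta\ge1$ be rational. Let $f:[0,1]^m\to[-D,D]$ be $D$-Lipschitz for $|\cdot|_1$. A counter machine whose outputs satisfy $|d|\le D$ is a \emph{generator} for $f$ if the following hold.
\begin{itemize}
\item[(G1)] After any run with exactly $k$ outputs, all counters are at most $B\beta^k$, and
\[
|\tau^{(k)}-f(\theta^{(k)})|\le Db^{-k}.
\]
\item[(G2)] For every $\theta\in[0,1]^m$ there is a run with infinitely many outputs and $\theta^{(k)}\to\theta$ in which, for each $k$, the number of outputs produced equals $k$ at no more than $B\beta^k$ times.
\end{itemize}

\begin{proposition}\label{prop:sim}
Suppose that $f$ has a generator with $\beta^3<b$. Then there is an automaton, with weights affine in $\theta$ with rational coefficients, that is thin and satisfies $\lm=f(\theta)$ for every $\theta\in[0,1]^m$. The weights have absolute value at most $CB^3$, where $C$ depends only on $b,\beta,D,J$ and $m$.
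\end{proposition}
\begin{proof}
We apply Lemma~\ref{lem:kernel} with $\tau=f(\theta)$ and with vectors
\[
z=(y,x,g,r)\in\R^Q\times\R^J\times\R\times\R^m,\qquad \eta=\eta(z):=\sum_{q\in Q}y_q.
\]
The part $y$ records the state, and $x$ records the counters in units of $\eta$. The number $g$ is the place value of the last digit produced, and $r$ is the part of $\theta$ not yet accounted for. Let $\mathbf 1_q$ denote a unit vector in $\R^Q$, and put $\gamma=\beta/b<1$.

Let $i=(q,Z,v,q')$ be an instruction. If it has an output $(e,d)$, set $\gamma_i=\gamma$ and $b_i=b$. Otherwise set $\gamma_i=b_i=1$, $e=0$ and $d=0$. Define
\begin{align*}
T_iz&=\big(\gamma_i\eta\mathbf 1_{q'},\ \gamma_i(x+\eta v),\ g/b_i,\ r-eg/b_i\big),\\
\delta_i(z,z')&=|z'-T_iz|_1+\sum_{\tilde q\ne q}y_{\tilde q}+\sum_{j\in Z}x_j+\sum_{j\notin Z}\max\{\eta-x_j,0\},\\
\varphi_i(z,z')&=dg/b_i+K\delta_i(z,z'),\qquad\sigma_i=0,
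\end{align*}
where $K=(m+2)D(1+4B)$. The set $I$ consists of the instructions and one further element $*$, the \emph{restart}. With $g'$ denoting the $g$-coordinate of $z'$, put
\[
\delta_*(z,z')=\big|z'-g'(\mathbf 1_{q_0},0,1,\theta)\big|_1,\qquad
\varphi_*=D(g+|r|_1)+K\delta_*,\qquad\sigma_*=g'.
\]
We call the $\delta_i$ and $\delta_*$ \emph{defects}; they are nonnegative on nonnegative vectors. Each cost function is a maximum of linear forms whose coefficients are rational affine functions of $\theta$. These coefficients are bounded by $C_1B$, with $C_1$ depending only on $D,J,m$.

\medskip\noindent\emph{Condition (b).}
Take the run given by (G2). Represent a configuration with state $q$, counter vector $\nu$ and $k$ previous outputs by
\[
z=(\gamma^k\mathbf 1_q,\ \gamma^k\nu,\ b^{-k},\ \theta-\theta^{(k)}).
\]
The coordinates of $\theta-\theta^{(k)}$ lie in $[0,b^{-k}]$, so $z\ge0$. Stop after the $k$th output and return to the first vector by a restart. All defects vanish, the stake is $1$, and the cost is
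\begin{equation}\label{eq:V}
V_k:=\tau^{(k)}+Db^{-k}+D|\theta-\theta^{(k)}|_1.
\end{equation}
By (G1), this tends to $f(\theta)$. The size is at most
\[
\sum_{j\ge0}B\beta^j\big(\gamma^j(1+JB\beta^j)+(1+m)b^{-j}\big)\le\frac{(J+m+2)B^2}{1-\beta^3/b}.
\]
Let $L$ be the least integer above this bound. Then (b) holds, and the weights in Lemma~\ref{lem:kernel} have the stated form and size.

\medskip\noindent\emph{Condition (a), without restarts.}
Write $\delta_t$ for the defect of step $t$, and $\Delta$ for the sum of the defects. Let $\sum'$ denote a sum over the steps with an output. Summing $g_t\le g_{t-1}/b_{i_t}+\delta_t$ around the cycle gives $(1-1/b)\sum'g_{t-1}\le\Delta$. As $b\ge2$, we have $\sum'g_{t-1}/b\le\Delta$. Hence $\Phi\ge(K-D)\Delta\ge0$, while $S=0$.

\medskip\noindent\emph{Condition (a), with restarts.}
The restarts divide the cycle into \emph{episodes} $z_0,i_1,z_1,\dots,i_p,z_p$, where $p\ge0$ and the $i_t$ are instructions. We do not assume that these instructions form a run. Let $\delta_0$ be the defect of the restart leading to $z_0$, and put $\Delta=\delta_0+\dots+\delta_p$ and $s=g_0$. Assign to the episode the stake $s$ and the cost
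\[
\Phi_0=K\delta_0+\sum_{t=1}^p\varphi_{i_t}(z_{t-1},z_t)+D(g_p+|r_p|_1).
\]
Over all episodes these add up to $S$ and $\Phi$. It therefore suffices to prove that $\Phi_0\ge sf(\theta)$.

Let $k(t)$ be the number of outputs among $i_1,\dots,i_t$, and define $V_k$ from these outputs by \eqref{eq:V}. The errors $\zeta_t=|g_t-sb^{-k(t)}|$ satisfy $\zeta_0=0$ and $\zeta_t\le\zeta_{t-1}/b_{i_t}+\delta_t$. Summing, and then using the update rule for $r$, we obtain
\[
\zeta_p+\sum\nolimits'\zeta_{t-1}/b\le\Delta,\qquad
\big|r_p-s(\theta-\theta^{(k(p))})\big|_1\le(1+m)\Delta.
\]
Consequently
\begin{equation}\label{eq:episode}
\Phi_0\ge sV_{k(p)}+\big(K-(m+2)D\big)\Delta=sV_{k(p)}+4B(m+2)D\Delta.
\end{equation}

Let $t\le p$ be maximal such that $i_1,\dots,i_t$ is a run, and put $k=k(t)$. By (G1) and the Lipschitz property, $V_k\ge f(\theta)$. If $t=p$ we are done. If $t<p$, the later outputs are arbitrary, but $\sum_{j>k}b^{-j}\le b^{-k}$ gives
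\[
V_{k(p)}\ge V_k-(m+2)Db^{-k}\ge f(\theta)-(m+2)Db^{-k}.
\]
In view of \eqref{eq:episode}, it remains to show that the false step forces
\begin{equation}\label{eq:cheat}
sb^{-k}\le4B\Delta.
\end{equation}

For $u\le t$ let $q_u$ and $\nu_u$ be the true state and counter vector after $i_1,\dots,i_u$. Put $X=B\beta^k\ge1$, so that $|\nu_u|_\infty\le X$. We have $|\eta_0-s|\le\delta_0$ and $|\eta_u-\gamma_{i_u}\eta_{u-1}|\le\delta_u$, whence
\[
\eta_t\ge s\gamma^k-\Delta.
\]
Let $\xi_u=x_u-\eta_u\nu_u$. Then $|\xi_0|_\infty\le\delta_0$. With $v=\nu_u-\nu_{u-1}$ we also have
\[
\xi_u=\gamma_{i_u}\xi_{u-1}+\big(x_u-\gamma_{i_u}(x_{u-1}+\eta_{u-1}v)\big)-(\eta_u-\gamma_{i_u}\eta_{u-1})\nu_u.
\]
It follows that $|\xi_t|_\infty\le(1+X)\Delta$. The instruction $i_{t+1}$, with initial state $q$ and zero set $Z$, fails to apply for one of three reasons.
\begin{itemize}
\item $q\ne q_t$. The coordinate $q_t$ of $y_t$ is then at most $\delta_{t+1}$, and the other coordinates sum to at most $\delta_t$. So $\eta_t\le\Delta$.
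\item Some $j\in Z$ has $(\nu_t)_j\ge1$. Then $\eta_t\le(x_t)_j+|\xi_t|_\infty\le\delta_{t+1}+|\xi_t|_\infty$.
\item Some $j\notin Z$ has $(\nu_t)_j=0$. Then $\eta_t\le\delta_{t+1}+(x_t)_j\le\delta_{t+1}+|\xi_t|_\infty$.
\end{itemize}
In each case $\eta_t\le(2+X)\Delta$. Therefore $s\gamma^k\le(3+X)\Delta\le4B\beta^k\Delta$. As $\gamma=\beta/b$, this is \eqref{eq:cheat}.
\end{proof}

Generators are obtained from Turing machines by a standard simulation; compare \cite{FMR}.

\begin{lemma}\label{lem:tm}
Consider a nondeterministic Turing machine without input that produces outputs from a finite set. Suppose that every computation with $k$ outputs has used $O(k+1)$ cells. For each $\beta_0>1$ there is a counter machine that simulates it and has the same output sequences, such that after $k$ outputs the counters are $O(\beta_0^k)$ and one step of the Turing machine takes $O(\beta_0^k)$ instructions.
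\end{lemma}
\begin{proof}
Represent each tape by two stacks. Distribute the symbols of each stack cyclically among $j$ smaller stacks, keeping the position of the top symbol in the finite state. Store each small stack in a counter, as an integer in a fixed base. These integers are $O(2^{ck/j})$, with $c$ independent of $j$. Pushing and popping amount to multiplication and division with remainder by the base. With an auxiliary counter, they take a number of instructions proportional to one plus the stored integer. Now take $j$ large.
\end{proof}

\section{Universality}\label{sec:univ}

We now prove the main result, which is a near converse of Theorem~\ref{thm:nec}.

\begin{theorem}\label{thm:main}
Let $f:[0,1]^m\to\R$ be Lipschitz and efficiently computable. There is a pair of matrices $\Psi(\theta)=\{A_0(\theta),A_1(\theta)\}$, each entry of which is either zero or of the form $2^{c_0+c_1\theta_1+\dots+c_m\theta_m}$ with integers $c_j$, such that
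\[
\check\mu(\Psi(\theta))=\check\rho(\Psi(\theta))=2^{f(\theta)}\qquad\text{for all }\theta\in[0,1]^m.
\]
\end{theorem}
\begin{proof}
Take $b=2$ and $a_0=0$, and consider a Turing machine that works in stages $k=1,2,\dots$. In stage $k$ it guesses $e_k\in\{0,1\}^m$ and runs the machine for $f$ on $k$ and $\theta^{(k)}$. If that computation accepts and returns $a_k$, it outputs $(e_k,d_k)$ with $d_k=a_k-2a_{k-1}$, and proceeds to the next stage.

We have $\tau^{(k)}=2^{-k}a_k$, so $|\tau^{(k)}-f(\theta^{(k)})|\le2^{-k}$ for $k\ge1$. The integers $d_k$ are uniformly bounded, because $f$ is Lipschitz and $|\theta^{(k)}-\theta^{(k-1)}|_1\le m2^{-k}$. Stage $k$ uses $O(k)$ cells. For every choice of the binary digits $e_k$, it can be completed in $2^{o(k)}$ steps.

Apply Lemma~\ref{lem:tm} with $\beta_0=6/5$. The result is a generator for $f$ with $\beta=5/4$ and suitable $B$ and $D$. Since $(5/4)^3<2$, the theorem follows from Proposition~\ref{prop:sim}, Lemma~\ref{lem:pair} and Lemma~\ref{lem:elem}(iii).
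\end{proof}

\begin{remark}\rm
For a nondegenerate monomial family, the logarithm of the max algebraic JSR is a maximum of finitely many affine functions of $\theta$; see \cite{GMW}. The logarithm of the LSR can be $\theta^2$, or $\sin\theta$, or the distance from $\theta$ to the middle third Cantor set. In the last case it has no one-sided derivatives at the interior point $\theta=1/4$, although the zero pattern is fixed.
\end{remark}

\subsection{Values for integer matrices}

When $m=0$, the bound on the weights in Proposition~\ref{prop:sim} allows us to use only two different nonzero entries.

\begin{proposition}\label{prop:two}
Suppose that $\tau\in\R$ has a generator with $\beta^3<b$, and let $c$ be an integer with $c-1\le\tau\le c$. Then there is a pair of matrices with entries in $\{0,2^{c-1},2^c\}$ for which $\lm=\lp=\tau$.
\end{proposition}
\begin{proof}
If $\tau$ is an integer, $1\times1$ matrices suffice. Suppose that $c-1<\tau<c$. Fix $k$ and the first $k$ outputs of the run in (G2), and let $\tau^{(k)}$ be the corresponding sum. By enlarging the set of states, modify the machine so that it blocks unless its first $k$ outputs are these, and so that it suppresses them. The result is a generator for $b^k(\tau-\tau^{(k)})$. It has the same $b,\beta,D,J$, while $B$ is replaced by $\lceil(k+1)B\beta^k\rceil$.

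Apply Proposition~\ref{prop:sim}, and replace each weight $\omega$ by $b^{-k}\omega+\tau^{(k)}$. By Lemma~\ref{lem:elem}(ii), we obtain a thin automaton with $\lm=\tau$. Its weights are rational and differ from $\tau$ by $O\big((k+1)^3(\beta^3/b)^k\big)$. For large $k$ they lie in $[c-1,c]$, and the last part of Lemma~\ref{lem:pair} applies.
\end{proof}

\begin{theorem}\label{thm:numbers}
Every efficiently computable real number $x\ge1$ equals both $\check\mu(\Psi)$ and $\check\rho(\Psi)$ for some pair $\Psi$ of nonnegative integer matrices. It also equals $\check\rho(\Psi')$ for some pair $\Psi'$ of $(0,1)$-matrices.
\end{theorem}
\begin{proof}
The proof of Theorem~\ref{thm:main} gives a generator for $\log x$ with $\beta^3<b$. Apply Proposition~\ref{prop:two} with $c\ge1$. For the second statement, replace each entry $a$ by a $2^c\times2^c$ block of zeros and ones with all row sums equal to $a$. The largest row sum of every conventional product is unchanged, and hence so is $\check\rho$.
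\end{proof}

For digit sequences, the restriction on running time can be absorbed by the choice of base. The necessary and sufficient conditions then coincide.

\begin{theorem}\label{thm:digits}
For a sequence $(d_k)_{k\ge1}$ in $\{0,1\}$, put $\tau_b=\sum_kd_kb^{-k}$. The following are equivalent.
\begin{enumerate}[(i)]
\item The unary language $\{1^k\mid d_k=1\}$ is context-sensitive.
\item For every sufficiently large integer $b$, there is a pair of matrices with entries in $\{0,1,2\}$ for which $\lm=\lp=\tau_b$.
\item For some integer $b\ge3$, there is a finite set of nonnegative rational matrices for which $\lm=\tau_b$ or $\lp=\tau_b$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i). By Proposition~\ref{prop:csl}, each of the statements $d_k=0$ and $d_k=1$ can be verified in nondeterministic space $O(k)$. Consider a machine that, in stage $k$, guesses $d_k$, verifies it and outputs it. Counting configurations shows that this stage can be completed in $2^{O(k)}$ steps. Lemma~\ref{lem:tm} gives a counter machine that satisfies the counter and time bounds in (G1) and (G2) for some $B$ and $\beta$. This machine does not depend on $b$, and it is a generator for $\tau_b$, with $D=1$, for every $b\ge2$. For $b>\beta^3$, Proposition~\ref{prop:two} with $c=1$ gives (ii).

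Clearly (ii) implies (iii). If (iii) holds, $\tau_b$ is linear space computable by Theorem~\ref{thm:nec}. As $b\ge3$, two $0$--$1$ sequences that differ in their first $k$ places have sums that differ by at least $b^{-k}/2$. To find $d_k$, compute $\tau_b$ with error at most $b^{-k}/16$, and guess $k+2$ digits in $\{0,1\}$ whose sum in base $b$ is within $b^{-k}/8$ of the result. The true digits pass this test, and any guess that passes is correct in its first $k$ places. The procedure uses space $O(k)$, so (i) follows from Proposition~\ref{prop:csl}.
\end{proof}

\subsection{Stabilisability regions}

Some infinite product from $\Psi$ tends to zero if and only if the corresponding LSR is less than $1$. We now determine the sets of parameters on which this can happen.

\begin{theorem}\label{thm:regions}
For $U_-,U_+\subseteq[0,1]^m$, the following are equivalent.
\begin{enumerate}[(i)]
\item $U_-$ and $U_+$ are disjoint and effectively open.
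\item There is a nondegenerate monomial family with
\[
U_-=\{\theta\mid\check\mu(\Psi(\theta))<1\},\qquad U_+=\{\theta\mid\check\mu(\Psi(\theta))>1\}.
\]
\item Statement (ii) holds with $\check\rho$ in place of $\check\mu$.
\end{enumerate}
The family can always be taken to be a pair as in Theorem~\ref{thm:main}.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:nec}, the functions $\lm$ and $\lp$ are Lipschitz and can be approximated algorithmically at dyadic points. We can therefore enumerate rational balls that exhaust the sets on which they are negative and positive. Thus (ii) and (iii) each imply (i).

Conversely, let $U$ be effectively open. Suppose that a Turing machine enumerating it finishes writing the $j$th ball, with centre $p_j$ and radius $r_j$, at time $t_j$. Define
\[
f_U(\theta)=\sup_j\,2^{-t_j}\min\big\{1,\max\{0,r_j-|\theta-p_j|_1\}\big\},
\]
with $f_U=0$ if there are no balls. This function is nonnegative and $1$-Lipschitz, and it is positive exactly on $U$. To find it within $2^{-k-1}$, it is enough to use the balls written during the first $k+1$ steps. This takes polynomial time and space $O(k)$, so $f_U$ is efficiently computable. Given (i), apply Theorem~\ref{thm:main} to $f_{U_+}-f_{U_-}$.
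\end{proof}

In particular, the undecidability found in \cite{DGM} occurs within a single one-parameter family, and it extends to the conventional LSR of nonnegative matrices.

\begin{corollary}
There is a fixed pair of matrices, with entries $0$ or $2^{i}t^{j}$ for integers $i,j$, whose two lower spectral radii agree for all $t\in[1,2]$, such that no algorithm decides for rational $t\in[1,2]$ whether their common value is less than $1$.
\end{corollary}
\begin{proof}
Let $\mathcal H$ be a recursively enumerable, undecidable set of positive integers. Let $U$ be the effectively open set of those $\theta\in[0,1]$ for which $|2^\theta-1-1/h|<1/(4h^2)$ for some $h\in\mathcal H$. Apply Theorem~\ref{thm:main} to $-f_U$, and put $t=2^\theta$. At $t=1+1/h$, the common value is less than $1$ if and only if $h\in\mathcal H$.
\end{proof}

\section{Concluding Remarks}\label{sec:conc}

We have shown that the explicit theory of the max algebraic JSR in \cite{GMW} has no analogue for the LSR. Along monomial families, every efficiently computable Lipschitz function is the logarithm of an LSR, in the max algebra and in the conventional algebra. The possible stabilisability regions and $0$--$1$ digit sequences have been determined exactly.

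For the values themselves, we have not decided whether every linear space computable number occurs. The condition $\beta^3<b$ is where our construction needs a bound on running time. The unit in which the counters are stored must shrink quickly enough for the whole computation to have finite size, and slowly enough for a false step to remain expensive. It would also be interesting to know the smallest dimension in which a given number occurs, and the best exponent in Theorem~\ref{thm:rate}.

\end{document}
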